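\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\def\e{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\bL{\mathbf{L}}
\def\K{\mathcal{K}}
\def\T{\mathbb{T}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Exponential Instability of Koopman Layers\\ Based on Products of Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep Koopman-layered model of Hashimoto and Iwata replaces each factor of a vector field by a Toeplitz matrix.
Its layers were expected to stay bounded as the number of Fourier modes grows.
We show that they can grow exponentially, even for a measure-preserving flow.
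For fixed real trigonometric polynomial factors and the index sets $\{-n,\ldots,n\}^d$, we identify the growth exponent $\gamma$.
It is exact at every time if $d=1$, and in the limit of short times if $d\ge2$.
A layer converges to the Koopman operator on all analytic observables at all times if and only if $\gamma=0$.
With a fixed number $R\ge2$ of Gaussian factors of fixed degree, this fails with probability $1-O(1/d)$.
On the circle, we construct a layer from three positive definite tridiagonal factors and compute, for $n\equiv1\pmod3$, the time at which its output on $\e^{\ii x}$ turns from exponential convergence to exponential divergence.
For these $n$ and depth $J\ge17$, the Rademacher complexity of models with three bounded tridiagonal factors per layer is $\e^{\Theta(nJ)}/\sqrt S$ on $S$ samples.
With one factor, it is bounded independently of $n$.
\end{abstract}

\section{Introduction}
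Koopman operators describe nonlinear dynamics by linear maps on function spaces, and they have to be truncated before they can be learned.
Hashimoto and Iwata~\cite{HI} write each component of a vector field as a product of $R$ trigonometric polynomials and truncate every factor to a Toeplitz matrix.
The exponential of the resulting generator is called a Koopman layer.
Products are central to their theory, since their universality theorem rests on the Toeplitz factorization of Ye and Lim~\cite{YL}.
Their generalization bound contains the norms of the layers.
They expect these norms to be bounded in the number of modes, because the underlying Koopman operators are bounded~\cite[Remark 16]{HI}.

Later work on Toeplitz factorizations concerns the number of factors needed for a matrix of a given size~\cite{GMS,JK}.
The results closest to the question of boundedness come from numerical analysis and operator theory.
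If the whole vector field is truncated once, we get the Fourier--Galerkin method, whose stability is classical; see Duch\^ene and Marstrander~\cite{DM} for recent results on systems.
For the pseudospectral method, Goodman, Hou, and Tadmor~\cite{GHT} found examples with amplification linear in the number of modes.
Bercu, Bony, and Bruneau~\cite{BBB} determined the limiting spectrum of a product of two Hermitian Toeplitz matrices when one symbol is nonnegative.
They found outliers, but under their assumption the spectrum is real.
To our knowledge, the growth of Koopman layers with several factors has not been studied.

In this paper, we show that truncation between the factors can create growing modes on the boundary of the index set, and we determine how fast they grow.
Throughout, the factors are real trigonometric polynomials and the index set is the cube $\{-n,\ldots,n\}^d$.
The main results are the following.
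\begin{itemize}[nosep,leftmargin=*]
\item In every dimension, we give a necessary and sufficient condition for exponential growth, which also decides convergence on analytic observables.
The exponent is exact for all times if $d=1$ and in the limit of short times if $d\ge2$.
Gaussian layers in high dimension satisfy the condition with high probability (Section~\ref{sec:growth}).
\item On the circle, three positive tridiagonal factors make the model diverge on a single Fourier function, although the flow is periodic.
For $n\equiv1\pmod 3$, we find the exact breakdown time.
Two tridiagonal factors give at most linear growth, and linear growth occurs (Section~\ref{sec:circle}).
\item Exponential dependence on $n$ can be removed from the Rademacher complexity on the circle with one or two bounded tridiagonal factors per layer, but not with three (Section~\ref{sec:gen}).
\end{itemize}

\medskip
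Several of our tools are borrowed.
Testing stability on boundary modes with frozen coefficients is standard for difference schemes~\cite{GKS}.
The algebra of matrix sequences and its representations come from~\cite{DH,HRS}.
Our exponential lower bound is in the spirit of the Lax--Mizohata theorem~\cite{Miz}, and it uses the concentration of incomplete polynomials~\cite{Lor}.
The mechanism behind our linear lower bound is the infinite reflection coefficient described by Trefethen~\cite{Tre}.

\section{Preliminary}
\paragraph{Notations}
The torus $\T^d$ carries the normalized Lebesgue measure, and $q_l(x)=\e^{\ii l\cdot x}$.
The degree of a trigonometric polynomial is its largest degree in a single variable.
Let $N=\{-n,\ldots,n\}^d$ with $n\ge1$, let $e_l$ be the standard basis of $\mathbb{C}^N$, and let $Q_Ne_l=q_l$.
We put $T_n(a)=[\hat a(j-l)]_{j,l\in N}$ and $D_k=\operatorname{diag}(\ii l_k)$.
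In one variable, $T(a)=[\hat a(j-l)]_{j,l\ge0}$ is the Toeplitz operator on $\ell^2(\mathbb{N})$, and $P_l$ is the orthogonal projection onto $e_l$.
The spectrum is denoted by $\sigma$.
Positive constants $c$ and $C$ do not depend on $n$.

\paragraph{Koopman layers}
Fix real trigonometric polynomials $a_r^k$ for $k=1,\ldots,d$ and $r=1,\ldots,R$, which we call the factors.
Let $g_t$ be the flow of the vector field $f$ with components $f_k=a_1^k\cdots a_R^k$.
In~\cite{HI}, the Koopman operator $v\mapsto v\circ g_t$ is approximated by $Q_N\e^{t\bL_n}Q_N^*$, where
\begin{equation}\label{eq:L}
\bL_n=\sum_{k=1}^dB_n^kD_k,\qquad B_n^k=T_n(a_1^k)\cdots T_n(a_R^k).
\end{equation}
We have $\|\bL_n\|\le\beta n$ with $\beta=\sum_k\prod_r\|a_r^k\|_\infty$.
A model of depth $J$ applies $J$ such layers, each with its own factors and with $t=1$, to a fixed function $v$.
We omit $k$ if $d=1$.

\paragraph{Energy estimate}
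Let $H_n^k$ be the Hermitian part of $B_n^k$ and $\bL_n^{H}=\sum_kH_n^kD_k$.
Since $[D_k,T_n(a)]=T_n(\partial_ka)$, the Leibniz rule gives
\begin{equation}\label{eq:energy}
\|\bL_n^H+(\bL_n^H)^*\|=\Big\|\sum_k[D_k,H_n^k]\Big\|\le2\alpha,\qquad
\alpha=\frac12\sum_{k,r}\|\partial_ka_r^k\|_\infty\prod_{s\ne r}\|a_s^k\|_\infty .
\end{equation}
Hence $\|\e^{t\bL_n^H}\|\le\e^{\alpha|t|}$.
If $R=1$, then $\bL_n=\bL_n^H$, and this is the classical Galerkin estimate.

\section{Exponential growth of Koopman layers}\label{sec:growth}
\subsection{A measure-preserving example}
In one variable, direct multiplication gives
\begin{equation}\label{eq:comm}
\ii[T_n(\cos),T_n(\sin)]=\tfrac12(P_{-n}-P_n),\qquad \ii[T(\cos),T(\sin)]=\tfrac12P_0.
\end{equation}
Consider the shear flow on $\T^3$ with $f=(0,\ \sin x_1\cos x_1,\ \cos x_1\sin x_1)$, factored in the order written.
Its Koopman operator is unitary.
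By Eq.~\eqref{eq:comm}, however, $e_{(-n,-n,n)}$ is an eigenvector of $\bL_n$ with eigenvalue $n/2$.
The layer therefore has the eigenvalue $\e^{nt/2}$.
The growing mode lies on the boundary of $N$, and we now show that the boundary accounts for all exponential growth.

\subsection{Boundary operators and the growth exponent}
Choose a set $I\subseteq\{1,\ldots,d\}$, a vector $\xi\in[-1,1]^d$ with $\xi_k=\pm1$ for $k\in I$, and a point $x\in\T^{I^c}$.
Let $\Omega=\{l\in\mathbb{Z}^I\mid\xi_kl_k\le0\text{ for all }k\in I\}$.
For a factor $a$, freeze the variables outside $I$ at $x$, and let $T_{\Omega,x}(a)$ be the Toeplitz operator of the resulting function on $\ell^2(\Omega)$.
We define the \emph{boundary operators} by
\[
\K_{I,\xi,x}=\ii\sum_{k=1}^d\xi_kB^k(x),\qquad B^k(x)=T_{\Omega,x}(a_1^k)\cdots T_{\Omega,x}(a_R^k).
\]
They do not depend on $n$.
For $I=\emptyset$, the boundary operator is the scalar $\ii\xi\cdot f(x)$.
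Let $\Sigma$ be the union of the spectra of all boundary operators, and put
\[
\gamma=\sup\{\re\mu\mid\mu\in\Sigma\}\ge0.
\]
The proofs of the following statements are collected in Appendix~\ref{ap:proof}.

\begin{theorem}\label{thm:rate}
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\delta>0$, there are $C$ and $n_0$ such that $\|\e^{t\bL_n}\|\le C\e^{(\gamma+\delta)nt}$ for all $t\ge0$ and $n\ge n_0$.
\item If $0<\gamma'<\gamma$, there is $t_0>0$ such that, for each $t\in(0,t_0]$, we have $\|\e^{t\bL_n}\|\ge\e^{\gamma'nt}$ for all large $n$.
\item If $d=1$, then $\gamma=\max\{\im\lambda\mid\lambda\in\sigma(T(a_1)\cdots T(a_R))\}$, and $n^{-1}\log\|\e^{t\bL_n}\|\to\gamma t$ for every $t>0$.
The same limit holds with the spectral radius in place of the norm.
\end{enumerate}
\end{theorem}

The exponent also decides whether a layer approximates the flow from which it was built.

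\begin{corollary}\label{cor:conv}
If $\gamma=0$, then $Q_N\e^{t\bL_n}Q_N^*v\to v\circ g_t$ in $L^2$, exponentially fast in $n$, for every real-analytic $v$ and every $t>0$.
If $\gamma>0$, then for every sufficiently small $t>0$ there is a real-analytic $v$ for which this sequence is unbounded in $L^2$.
\end{corollary}

For random factors in high dimension, the second case is the typical one.

\begin{corollary}\label{cor:random}
Fix $R\ge2$ and $m\ge1$.
Let the $a_r^k$ be independent standard Gaussian vectors in the space of real trigonometric polynomials on $\T^d$ of degree at most $m$, with the $L^2$ inner product.
Then $\gamma>0$ with probability at least $1-C/d$, where $C$ depends only on $R$ and $m$.
\end{corollary}

The proof of Theorem~\ref{thm:rate} starts from the following lemma.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\roman*),nosep]
\item If $Z\subset\mathbb{C}\setminus\Sigma$ is compact, then $(\mu-\bL_n/n)^{-1}$ exists and is bounded uniformly for $\mu\in Z$ and large $n$.
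\item If $I\neq\emptyset$, every point of the essential spectrum of $\K_{I,\xi,x}$ lies in the spectrum of some $\K_{I',\xi,x'}$ with $I'\subsetneq I$.
\end{enumerate}
\end{lemma}

The main difficulty is part (b) of the theorem.
An approximate eigenvector with polynomially small error is not enough, since the error can be amplified exponentially.
We instead construct a Krylov subspace of dimension proportional to $n$ on which $\bL_n/n$ is close in norm to a single boundary operator.

\section{Koopman layers on the circle}\label{sec:circle}
\subsection{Breakdown time for three positive factors}
We next show that the instability can affect the simplest observable of a periodic flow.
Let $0<\epsilon\le1/3$ and $c_0=1-3\epsilon^2$, and take
\begin{equation}\label{eq:ex}
a_r(x)=1+2\epsilon\cos\Big(x+\frac{2\pi(r-2)}3\Big),\quad r=1,2,3,\qquad\text{so that}\qquad f(x)=c_0+2\epsilon^3\cos3x .
\end{equation}
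Each $T_n(a_r)$ is positive definite and tridiagonal.
Since $f>0$, the flow is periodic, and its Koopman operators are bounded uniformly in time.
Put
\[
\lambda=1-\frac32\epsilon^2+\frac{\ii}2\epsilon^2\sqrt{3-4\epsilon^2},\qquad
\kappa=\frac13\int_0^1\log|w(s)|\,\mathrm{d}s,
\]
where $w(s)$ is the solution of $w+w^{-1}=(\lambda/s-c_0)/\epsilon^3$ with $|w|>1$.

\begin{theorem}\label{thm:break}
For the factors~\eqref{eq:ex}, we have $\gamma=\frac12\epsilon^2\sqrt{3-4\epsilon^2}$.
Let $t_*=\kappa/\gamma$ and
\[
E_n(t)=\|Q_N\e^{t\bL_n}Q_N^*q_1-q_1\circ g_t\|,
\]
and let $n\to\infty$ with $n\equiv1\pmod3$.
If $0<t<t_*$, then $E_n(t)\to0$ exponentially fast.
If $t>t_*$, then $n^{-1}\log E_n(t)\to\gamma(t-t_*)$.
\end{theorem}

After time $t_*$, enlarging the approximation space thus makes the prediction exponentially worse.
By repeating these factors, we can place an arbitrarily strong instability next to any flow of the model.

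\begin{corollary}\label{cor:any}
Let $f\neq0$ be a real trigonometric polynomial vector field on $\T^d$, and let $\gamma_0>0$.
Then $f$ is a limit in $C^\infty$ of vector fields that have a factorization with $\gamma>\gamma_0$.
The number of factors may grow along the sequence.
\end{corollary}

\subsection{Linear growth for two tridiagonal factors}
On the circle, three is the smallest number of tridiagonal factors that allows exponential growth.
Boundedness already fails with two.
We call a zero of $f$ a source if $f'>0$ there, and a sink if $f'<0$.

\begin{theorem}\label{thm:linear}
Let $d=1$ and $t_1>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $R=2$ and both factors have degree at most one, then $\max_{0\le t\le t_1}\|\e^{t\bL_n}\|\le Cn$.
Here $C$ depends only on $t_1$ and on a bound for the coefficients.
\item Let $R$ and the degrees be arbitrary.
Suppose that all zeros of $f$ on $\T$ are simple and that some partial product $a_1\cdots a_r$ vanishes at more sources than sinks.
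Then $\max_{0\le t\le t_1}\|\e^{t\bL_n}\|\ge cn$.
\end{enumerate}
\end{theorem}

Both parts apply to $(a_1,a_2)=(\sin,\cos)$ and to all nearby pairs of degree one.
In particular, $\gamma=0$ does not imply that the layers are bounded.

\section{Generalization bound}\label{sec:gen}
The generalization bound in~\cite{HI} is derived from a bound on the Rademacher complexity of the model class.
We now ask how far the latter can be improved once the parameters are bounded.
Let $\mathcal{G}_{n,J,R}$ be the class of models on $\T$ with $v=q_1$, depth $J$, and $R$ factors per layer.
Each factor is real, has degree at most one, and has Fourier coefficients of modulus at most one.
The class has $3RJ$ real parameters, whatever $n$ is.
For points $x_1,\ldots,x_S$ and independent uniform signs $\sigma_s$, let
\[
\hat R_S(\mathcal{G})=\frac1S\,\mathrm{E}\sup_{G\in\mathcal{G}}\Big|\sum_{s=1}^S\sigma_sG(x_s)\Big|.
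\]

\begin{proposition}\label{prop:rad}
There are absolute constants $C$ and $n_0$ such that, for every sample,
\[
\sqrt S\,\hat R_S(\mathcal{G}_{n,J,1})\le3\e^J,\qquad
\sqrt S\,\hat R_S(\mathcal{G}_{n,J,2})\le\sqrt{2n+1}\,(Cn)^J .
\]
If $R\ge3$, $J\ge17$, $n\ge n_0$, and $n\equiv1\pmod3$, then
\[
\frac1{\sqrt3}\,\e^{n(J-16)/12}\le\sqrt S\,\hat R_S(\mathcal{G}_{n,J,R})\le\sqrt{2n+1}\,\e^{3^RnJ}.
\]
\end{proposition}

If the layers were bounded in $n$, the estimate in~\cite{HI} would have the form $C^{n+J}/\sqrt S$.
Proposition~\ref{prop:rad} rules out every estimate of that form for $R\ge3$.

\begin{remark}
The instability can be avoided by averaging each product $B_n^k$ with the product in the reverse order.
This gives the generator $\bL_n^H$, which differs from $\bL_n$ only near the boundary of $N$ and satisfies Eq.~\eqref{eq:energy}.
It doubles the cost of a matrix-vector product.
\end{remark}

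\section{Conclusion and limitation}
The exponential growth of a Koopman layer is determined by its boundary operators, which depend on how the vector field is factored.
It can destroy convergence and produce exponentially large eigenvalues and Rademacher complexities.
For $d\ge2$, we have not determined the rate at a fixed time.
We considered cubes and exact matrix exponentials, so the effects of other index sets, early termination of Krylov iterations, and training remain open.
Proposition~\ref{prop:rad} concerns the model class itself and is not a lower bound on the sample complexity for a bounded loss.

\appendix
\section*{Appendix}
\section{Proofs}\label{ap:proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider a unital $C^*$-algebra generated by central self-adjoint contractions $\Xi_1,\ldots,\Xi_d$ and by elements $U_1,\ldots,U_d$.
Assume that $U_k$ commutes with $U_j$ and $U_j^*$ for $j\ne k$, and that
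\begin{equation}\label{eq:rel}
(1-U_k^*U_k)(1-\Xi_k)=0,\qquad(1-U_kU_k^*)(1+\Xi_k)=0.
\end{equation}
Let $a(U)=\sum_p\hat a(p)U_1^{p_1}\cdots U_d^{p_d}$, where negative powers stand for powers of the adjoint.
Put $\K=\ii\sum_ka_1^k(U)\cdots a_R^k(U)\,\Xi_k$.

We claim that every irreducible representation sends $\K$ to a boundary operator, up to unitary equivalence.
In such a representation, $\Xi_k$ is a scalar $\xi_k\in[-1,1]$.
By Eq.~\eqref{eq:rel}, $U_k$ is an isometry unless $\xi_k=1$, and $U_k^*$ is an isometry unless $\xi_k=-1$.
Let $V_k=U_k^*$ if $\xi_k=1$, and $V_k=U_k$ otherwise.
The strong limit of $V_k^jV_k^{*j}$ is a projection that commutes with all generators, so it is $1$ or $0$.
In the first case, $U_k$ is unitary, hence central, hence a scalar $\e^{\ii x_k}$.
Let $I$ be the set of $k$ in the second case; then $\xi_k=\pm1$ for $k\in I$.
By the Wold decomposition, doubly commuting isometries without unitary parts are the coordinate shifts on $\ell^2(\mathbb{N}^I)\otimes\mathcal{E}$ for some Hilbert space $\mathcal E$~\cite{Sar}.
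Irreducibility gives $\dim\mathcal{E}=1$, so $\K$ becomes $\K_{I,\xi,x}$.

If an element $b$ is not invertible, some pure state vanishes on $b^*b$ or on $bb^*$.
Thus $b$ is not invertible in some irreducible representation.
It follows that $\sigma(\K)\subset\Sigma$.

(i) Work with bounded sequences of $N$ by $N$ matrices, indexed by $n$, modulo sequences that tend to zero in norm.
Take $U_k=T_n(\e^{\ii x_k})$ and $\Xi_k=\operatorname{diag}(l_k/n)$.
The assumptions above hold because $\|[\Xi_k,U_j]\|\le1/n$, and $\K$ is the class of $(\bL_n/n)_n$.
For each $\mu\notin\Sigma$, the inverses $(\mu-\bL_n/n)^{-1}$ therefore exist and are bounded for large $n$.
Neumann series and compactness give uniformity on $Z$.

(ii) Work in the Calkin algebra of $\ell^2(\Omega)$.
Take $\Xi_k=\xi_k$, the truncated shifts $U_k$ for $k\in I$, and $U_k=\e^{\ii x_k}$ for $k\notin I$.
An irreducible representation of the algebra they generate has a type $I'\subseteq I$.
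It annihilates the class of $\prod_{k\in I}(1-V_kV_k^*)$, since this operator has rank one.
Hence $I'\ne I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Apply Lemma~\ref{lem:local}(i) to $Z=\{|\mu|\le\beta+1,\ \re\mu\ge\gamma+\delta\}$.
For large $n$, the boundary of $\{|\mu|\le\beta+1,\ \re\mu\le\gamma+\delta\}$ encloses $\sigma(\bL_n/n)$, and the resolvent is uniformly bounded on it.
The Cauchy integral of $\e^{nt\mu}(\mu-\bL_n/n)^{-1}$ gives the estimate.

\medskip
(b) \emph{Step 1: growth that survives perturbation.}
Among the boundary operators whose spectrum meets $\{\re\mu>\gamma'\}$, choose $\K=\K_{I,\xi,x}$ with $|I|$ minimal.
Then $I\neq\emptyset$, and by Lemma~\ref{lem:local}(ii) the essential spectrum of $\K$ avoids this half-plane.
By the analytic Fredholm theorem, $\K$ has an isolated eigenvalue there.
Surround it by a circle $\Gamma$ in the resolvent set on which $\re\mu\ge\gamma''>\gamma'$.
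Let $\Pi$ be the Riesz projection, and choose a finitely supported unit vector $\phi$ with $\Pi\phi\ne0$.

Let $H=L^2(\T^{I^c})$, which is $\mathbb C$ if $I^c=\emptyset$.
There are $\eta\in(0,1)$ and $c>0$ such that, for every operator $\tilde\K$ with $\|\tilde\K-\K\otimes1\|\le\eta$ and every $u=\phi\otimes\psi$ with $\psi$ a unit vector in $H$,
\begin{equation}\label{eq:robust}
\|\e^{s\tilde\K}u\|\ge c\,\e^{\gamma''s}\qquad(s\ge0).
\end{equation}
Indeed, for small $\eta$ the resolvent of $\tilde\K$ is uniformly bounded on $\Gamma$, and its Riesz projection satisfies $\|\tilde\Pi u\|\ge\|\Pi\phi\|/2$.
Eq.~\eqref{eq:robust} then follows from
\[
\tilde\Pi u=\frac1{2\pi\ii}\oint_\Gamma\e^{-s\mu}(\mu-\tilde\K)^{-1}\,\mathrm{d}\mu\ \e^{s\tilde\K}u .
\]

\emph{Step 2: nested subspaces.}
Let $b$ be an integer with $b\ge\sum_r\deg a_r^k$ for all $k$.
Let $0<\delta<1/10$ and $0<\delta'\le\delta/(2b+2)$, both to be fixed below.
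Put $M=\lfloor\delta n\rfloor$, $p=\lfloor\delta'n\rfloor$, and
\[
W(y)=\prod_{k\notin I}\frac{1+\cos(y_k-x_k)}2 .
\]
Suppose that $\phi$ is supported in $\|l\|_\infty\le j_0$.
For $0\le j\le p$, define
\[
H_j=\{W^{M-j}h\mid\deg h\le(b+1)j\},\qquad
X_j=\ell^2\big(\{l\in\Omega\mid\|l\|_\infty\le j_0+bj\}\big)\otimes H_j .
\]
These spaces increase with $j$, and functions in $H_j$ have degree at most $M+bj$.

Identify $\ell^2(\Omega)\otimes H$ with $\ell^2(\Omega\times\mathbb{Z}^{I^c})$ and translate the indices by $l^0$.
Here $l_k^0=n\xi_k$ for $k\in I$, and $l_k^0=\lfloor(1-3\delta)n\xi_k\rfloor$ for $k\notin I$.
For large $n$, vectors in $X_p$ are supported within distance $2\delta n$ of $l^0$ in each coordinate, so $X_p\subset\mathbb{C}^N$.
The same holds for all intermediate vectors that occur when the factors of $\bL_n$ are applied to $X_{p-1}$.
Only the faces $l_k=n\xi_k$ with $k\in I$ cause truncation, and so
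\[
\bL_n/n=\ii\sum_kB^k(y)\,\Xi_k\quad\text{on }X_{p-1}.
\]
Here $\Xi_k=\operatorname{diag}(l_k/n)$, and $B^k(y)$ acts as an operator-valued multiplier in $y\in\T^{I^c}$.
For $k\notin I$, the operator $\Xi_k$ acts as $(l_k^0-\ii\partial_k)/n$.
Since
\[
\partial_k(W^{M-j}h)=W^{M-j-1}\big((M-j)h\,\partial_kW+W\partial_kh\big),
\]
we obtain $\bL_nX_j\subset X_{j+1}$ for $j<p$.

\emph{Step 3: freezing the coefficients.}
By the location of the supports, $\|(\Xi_k-\xi_k)u\|\le6\delta\|u\|$ for $u\in X_p$ and large $n$.
If $I^c\ne\emptyset$, we also need concentration near $x$.
Let $F=\{y\mid\operatorname{dist}(y,x)\ge\delta\}$ and $\theta=\max_FW<1$.
Let $E$ be a box around $x$ on which $W\ge\sqrt\theta$.
Every trigonometric polynomial satisfies $\|h\|\le C_E^{1+\deg h}\|h\|_{L^2(E)}$.
In one variable, this follows from Lagrange interpolation at $2\deg h+1$ equally spaced points spanning half of $E$, averaged over translates of the nodes.
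The general case follows one variable at a time.
For $u=W^{M-p}h\in H_p$, we get
\[
\|u\|_{L^2(F)}\le\theta^{M-p}\|h\|\le\theta^{(M-p)/2}\,C_E^{1+(b+1)p}\,\|u\|\le\delta\|u\|,
\]
provided $\delta'$ is small in terms of $\delta$ and $n$ is large.
The inequality extends to $X_p$ componentwise.
Since $B^k(y)$ is Lipschitz in $y$, we conclude that
\[
\|(\bL_n/n-\K\otimes1)u\|\le C\delta\|u\|\qquad(u\in X_{p-1}),
\]
where $C$ depends only on the factors.
We fix $\delta$ with $C\delta\le\eta$, and then fix $\delta'$.

\emph{Step 4: comparison.}
Let $\tilde\K$ equal $\bL_n/n$ on $X_{p-1}$ and $\K\otimes1$ on its orthogonal complement.
Let $u=\phi\otimes W^M/\|W^M\|\in X_0$.
By Step 2, $\tilde\K^ju=(\bL_n/n)^ju$ for $j\le p$.
Both operators have norm at most $\beta+1$.
For $t\le t_0:=\delta'/(2\e(\beta+1))$ and $j>p$, we have $(nt(\beta+1))^j/j!\le2^{-j}$.
Comparing Taylor series and using Eq.~\eqref{eq:robust}, we find $\|\e^{t\bL_n}u\|\ge c\,\e^{\gamma''nt}-2$.
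This proves (b).

\medskip
(c) Let $B=T(a_1)\cdots T(a_R)$.
The boundary operators are imaginary scalars, the operator $-\ii B$, and the image of $-\ii B$ under the antiunitary reflection $u_l\mapsto\overline{u_{-l}}$.
Since $B-T(f)$ has finite rank, $\sigma(B)$ contains $f(\T)$, and its nonreal points are isolated eigenvalues.
This gives the formula for $\gamma$.

By (a), it remains to bound the spectral radius from below.
If $\gamma=0$, we use $\bL_ne_0=0$.
Otherwise, let $\mu$ be an eigenvalue of $-\ii B$ with $\re\mu=\gamma$.
It is isolated in $\Sigma$.
Truncate a unit eigenvector to the indices $k\le\sqrt n$ and place it at the indices $l=-n+k$.
The resulting vectors satisfy $\|u_n\|\to1$ and $\|(\mu-\bL_n/n)u_n\|\to0$.
By Lemma~\ref{lem:local}(i), the resolvents stay bounded on any small circle around $\mu$.
By the maximum principle, $\bL_n/n$ has an eigenvalue inside this circle for all large $n$.
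Hence the spectral radius of $\e^{t\bL_n}$ is at least $\e^{(\gamma-o(1))nt}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
The function $(s,x)\mapsto v(g_s(x))$ is real-analytic.
Its Fourier coefficients in $x$ therefore decay exponentially, uniformly for $0\le s\le t$.
With $b$ as above, $\bL_n$ agrees with $f\cdot\nabla$ on trigonometric polynomials of degree at most $n-b$.
Thus $u(s)=Q_N^*(v\circ g_s)$ satisfies
\begin{equation}\label{eq:res}
\|u'(s)-\bL_nu(s)\|+\|Q_Nu(s)-v\circ g_s\|\le C\e^{-cn}\qquad(0\le s\le t).
\end{equation}
If $\gamma=0$, Duhamel's formula and Theorem~\ref{thm:rate}(a) with $\delta t<c$ give exponential convergence.

If $\gamma>0$, take $\gamma'$ and $t$ as in Theorem~\ref{thm:rate}(b), and let $0<\tau<\gamma't/d$.
The Hilbert space with squared norm $\sum_l\e^{2\tau\|l\|_1}|\hat v(l)|^2$ consists of real-analytic functions.
As a map from this space to $L^2$, the operator $Q_N\e^{t\bL_n}Q_N^*$ has norm at least $\e^{(\gamma't-d\tau)n}$ for large $n$.
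The uniform boundedness principle provides $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Take $I=\{1\}$, $\xi_1=-1$, and $x=0$.
The functions $(2m+1)^{-(d-1)/2}a_r^k(\cdot,0)$ are independent standard Gaussian polynomials in one variable.
Up to a positive scalar, the boundary operator is therefore $\sum_k\xi_kY_k$.
Here the $Y_k$ are independent copies of $Y=\ii T(a_1)\cdots T(a_R)$, whose law does not depend on $d$.

Let $\mathcal{V}$ be the real span of all possible values of $Y$.
It is finite-dimensional, and it contains $P_0$ by Eq.~\eqref{eq:comm}.
The operators $\mathrm{E}[\psi(Y)Y]$, with $\psi$ real, bounded, and measurable, form a subspace of $\mathcal{V}$.
A linear functional that vanishes on this subspace vanishes at $Y$ almost surely.
Since the Gaussian law has full support, it then vanishes on $\mathcal{V}$.
The subspace is thus all of $\mathcal V$, and there is $\psi$ with $|\psi|\le1$ and $\mathrm{E}[\psi(Y)Y]=cP_0$ for some $c>0$.

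Set $\xi_k=\psi(Y_k)$ for $k\ge2$, and let $A=d^{-1}\sum_k\xi_kY_k$.
Independence and the equivalence of norms on $\mathcal{V}$ give $\mathrm{E}\|A-cP_0\|^2=O(1/d)$.
So $\|A-cP_0\|\le c/3$ with probability $1-O(1/d)$.
On this event, the circle $|\mu-c|=c/2$ stays in the resolvent set along the segment from $cP_0$ to $A$.
The Riesz projection keeps rank one, so $A$ has an eigenvalue with real part at least $c/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
\emph{Step 1: the boundary spectrum.}
Let $\omega=\e^{2\pi\ii/3}$, and let $U$ be the shift on $\ell^2(\mathbb{N})$.
Then $T(a_r)=1+\epsilon(\omega^{r-2}U+\bar\omega^{r-2}U^*)$.
Expanding with $U^*U=1$ and $UU^*=1-P_0$ gives
\begin{equation}\label{eq:B}
B=c_0+\epsilon^3(U^3+U^{*3})+\epsilon^2(1-\bar\omega)P_0-\epsilon^3\omega(UP_0+P_0U^*).
\end{equation}
Write a nonreal number as $c_0+\epsilon^3(\rho+\rho^{-1})$ with $0<|\rho|<1$.
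The rows $k\ge3$ of the eigenvalue equation force a vector in $\ell^2$ to have the form $u_{3k+j}=\rho^ku_j$ for $j=0,1,2$.
The rows $2$, $1$, and $0$ then read
\[
u_2=0,\qquad u_1=-\omega\rho u_0,\qquad\big((1-\bar\omega)/\epsilon+\omega^2\rho-\rho^{-1}\big)u_0=0.
\]
With $\rho=\tau\e^{-\ii\pi/6}$, a nonzero solution exists exactly when $\tau+\tau^{-1}=\sqrt3/\epsilon$.
This equation has one root with $|\tau|<1$, and that root gives $\lambda$.
So $\lambda$ is the only nonreal point of $\sigma(B)$, and $\gamma=\im\lambda$.
The only points of $\Sigma$ off the imaginary axis are $-\ii\lambda$ and its complex conjugate.
Note also that $|\lambda|\ge\re\lambda=c_0+\frac32\epsilon^2\ge c_0+\frac92\epsilon^3$.

\emph{Step 2: an invariant subspace with one growing mode.}
The reflection $u_l\mapsto\overline{u_{-l}}$ commutes with $\bL_n$, so we may replace $q_1$ by $q_{-1}$.
Write $\bL_n=-\ii nB_n\Lambda$ with $\Lambda=\operatorname{diag}(s_l)$ and $s_l=-l/n$.
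The matrix $B_n$ is $T_n(f)$ plus the corner terms of Eq.~\eqref{eq:B} at the indices $-n,-n+1$ and their reflections at $n,n-1$.
Let $n\equiv1\pmod3$ be large, and let $X$ be the span of the $e_l$ with $l$ in the list
\[
0,\ -3,\ \ldots,\ -n+1,\ -n,\ -n+3,\ \ldots,\ -1,\ 2,\ \ldots,\ n-2 .
\]
Since $s_0=0$, the space $X$ is invariant under $B_n\Lambda$.
In this order, the restriction is tridiagonal.
From now on, all operators are restricted to $X$.

The column Gershgorin discs with $l\ne-n$ lie in $\{|\zeta|\le c_0+2\epsilon^3\}$.
The remaining disc has center $c_0+\epsilon^2(1-\bar\omega)$ and radius $2\epsilon^3$.
It is disjoint from the others because $\frac32\epsilon^2>4\epsilon^3$.
Hence $B_n\Lambda$ has exactly one eigenvalue $\lambda_n$ of modulus greater than $c_0+2\epsilon^3$, and it is algebraically simple.

The approximate eigenvectors in the proof of Theorem~\ref{thm:rate}(c) lie in $X$, and the resolvent bounds hold on $X$.
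That proof therefore gives $\lambda_n\to\lambda$, and the spectral projections $\Pi_n$ of $\lambda_n$ are uniformly bounded.
Fix $0<\delta<\gamma$.
By Lemma~\ref{lem:local}(i), an eigenvalue of $\bL_n/n$ with real part at least $\delta$ has modulus $|\lambda|+o(1)$, so it equals $-\ii\lambda_n$.
The Cauchy integral over the boundary of $\{|\mu|\le\beta+1,\ \re\mu\le\delta\}$ now gives, for large $n$,
\begin{equation}\label{eq:rest}
\|\e^{s\bL_n}(1-\Pi_n)\|\le C_\delta\,\e^{\delta ns}\qquad(s\ge0).
\end{equation}

\emph{Step 3: the initial size of the growing mode.}
Let $\ell$ be a left eigenvector for $\lambda_n$.
For $l=-n+3,\ldots,n-2$, and with $\ell_{n+1}=0$, it satisfies
\[
\ell_{l-3}+\ell_{l+3}=\nu_l\ell_l,\qquad\nu_l=(\lambda_n/s_l-c_0)/\epsilon^3 .
\]
For large $n$, we have $|\nu_l|\ge4$.
By downward induction, $\ell_l=r_l\ell_{l-3}$, where $r_{n+1}=0$, $r_l=1/(\nu_l-r_{l+3})$, and $|r_l|\le1/3$.
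The same argument applies to the other half of the list, since $\ell_0=0$ and $|\omega|=1$.
Thus $|\ell_l|$ decreases by a factor of at least three at each step away from $-n$.
In particular, $|\ell_{-n}|\le\|\ell\|\le2|\ell_{-n}|$.

For $|\nu|\ge4$, the map $r\mapsto1/(\nu-r)$ sends the disc $|r|\le1/3$ into itself with Lipschitz constant at most $1/9$.
Its fixed point there is $1/w$, where $w+w^{-1}=\nu$.
Fix $\eta>0$ and an integer $j\geq0$.
Uniformly for $s_l\ge\eta$, we have $\nu_{l+3j}=(\lambda/s_l-c_0)/\epsilon^3+o(1)$.
Iterating the contraction gives $r_l=1/w(s_l)+o(1)$, uniformly for $s_l\ge\eta$.
Moreover, $cs_l\le|r_l|\le Cs_l$ whenever $s_l>0$.
The terms with $0<s_l<\eta$ therefore contribute $O(\eta\log(1/\eta))+o(1)$ to $n^{-1}\sum\log|r_l|$.
Since the points $s_l$ have spacing $3/n$, letting $n\to\infty$ and then $\eta\to0$ yields
\begin{equation}\label{eq:seed}
\frac1n\log\frac{|\ell_{-1}|}{\|\ell\|}=\frac1n\sum_{l=-n+3,\,-n+6,\,\ldots,\,-1}\log|r_l|+o(1)\longrightarrow-\kappa .
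\end{equation}
The projection $\Pi_n$ has rank one, so $\|\Pi_nu\|=\|\Pi_n\|\,|\ell u|/\|\ell\|$ for $u\in X$, with $1\le\|\Pi_n\|\le C$.
Hence $\|\e^{t\bL_n}\Pi_ne_{-1}\|=\e^{(\gamma t-\kappa+o(1))n}$.

\emph{Step 4: the error.}
The flow commutes with the rotation by $2\pi/3$.
So $u(s)=Q_N^*(q_{-1}\circ g_s)$ is supported on $l\equiv-1\pmod3$ and lies in $X$.
By Eqs.~\eqref{eq:res} and~\eqref{eq:rest} with small $\delta$, Duhamel's formula shows that $(1-\Pi_n)(\e^{t\bL_n}e_{-1}-u(t))$ is exponentially small.
So is $\Pi_nu(t)$, because $|u_l(t)|\le C\e^{-c|l|}$ and $|\ell_l|\le3^{-(l+n)/3}\|\ell\|$ on the support of $u(t)$.
Therefore
\[
E_n(t)=\|\e^{t\bL_n}\Pi_ne_{-1}\|+O(\e^{-cn}),
\]
and both assertions follow from Step 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
We may assume that $h=f_1(\cdot,x)\ne0$ for some $x\in\T^{d-1}$.
For $\tau>0$, let $q=\lfloor\tau/\epsilon^2\rfloor$.
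Append to $f_1$ a total of $q$ copies of the triple~\eqref{eq:ex} in the variable $x_1$, with each factor divided by $c_0^{1/3}$.
Pad the other components with factors equal to one.
This multiplies $f_1$ by $(1+2\epsilon^3c_0^{-1}\cos3x_1)^q$, which tends to $1$ in $C^\infty$ as $\epsilon\to0$.

For $I=\{1\}$ and $\xi=(-1,0,\ldots,0)$, the boundary operator is $-\ii T(h)(B/c_0)^q$.
By Eq.~\eqref{eq:B}, $B/c_0=1+\epsilon^2(1-\bar\omega)P_0+O(\epsilon^3)$.
The boundary operator thus converges in norm to
\[
-\ii T(h)\big(1+(z-1)P_0\big),\qquad z=\e^{\tau(1-\bar\omega)}.
\]
This limit has the eigenvalue $y>0$, with eigenvector $u_y=(\ii y-T(h))^{-1}T(h)e_0$, whenever $z$ equals $z(y):=1+1/\langle e_0,u_y\rangle$.
For large $y$, we have $\langle e_0,u_y\rangle=\sum_{j\ge1}\langle e_0,T(h)^je_0\rangle(\ii y)^{-j}$, and the coefficient with $j=2$ is positive.
So $z(y)\to\infty$ with a convergent argument as $y\to\infty$.
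The curve $z(y)$ therefore meets the logarithmic spiral $\{\e^{\tau(1-\bar\omega)}\mid\tau>0\}$ at some $y>\gamma_0$.
Fix the corresponding $\tau$.
The limit is a finite-rank perturbation of a skew-adjoint operator, so the eigenvalue $y$ is isolated.
For small $\epsilon$, the boundary operator then has spectrum near $y$, which gives $\gamma>\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) Let $A_r=T_n(a_r)$.
By Eq.~\eqref{eq:comm}, $[A_1,A_2]=2\ii\chi(P_{-n}-P_n)$ for a real number $\chi$.
Thus
\[
A_1A_2D=\bL_n^H+\chi n(P_{-n}+P_n),\qquad A_2A_1D=\bL_n^H-\chi n(P_{-n}+P_n).
\]
If $\chi\le0$, Eq.~\eqref{eq:energy} gives $\|\e^{t\bL_n}\|\le\e^{\alpha t}$.
If $\chi>0$, the Hermitian part of $A_2DA_1=A_2A_1D+A_2T_n(a_1')$ is bounded above uniformly in $n$.
The claim then follows from $\|D\|=n$ and the identity
\[
\e^{tA_1A_2D}=1+A_1\int_0^t\e^{sA_2DA_1}\,\mathrm{d}s\ A_2D .
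\]

(b) \emph{Step 1: two stationary problems.}
Identify a sequence $(y_k)_{k\ge0}$ with the series $\sum_ky_kz^k$, and a factor with a Laurent polynomial in $z=\e^{\ii x}$.
Banded operators act on all sequences.
If $a$ has degree $m$, the solutions of $T(a)y=h$ are
\begin{equation}\label{eq:solve}
y=(h+p)/a,\qquad p\in\operatorname{Span}\{z^{-1},\ldots,z^{-m}\}.
\end{equation}
Such an $a$ has $2m$ zeros, and those off the unit circle are paired by $z\mapsto1/\bar z$.
Zeros are counted with multiplicity.

Let $\tilde a=a_{r+1}\cdots a_R$ have degree $\tilde m$.
Sources and sinks alternate, so $\tilde a$ vanishes at more sinks than sources.
Hence fewer than $\tilde m$ of its zeros are sources or lie in the open unit disc.
By Eq.~\eqref{eq:solve}, the kernel of $T(a_{r+1})\cdots T(a_R)$ has dimension $\tilde m$ and consists of Laurent polynomials divided by $\tilde a$.
It therefore contains some $y^0\ne0$ with no pole in the open disc or at a source.
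With $B=T(a_1)\cdots T(a_R)$, we have
\[
By^0=0,\qquad y_k^0=\sum_jc_j\e^{-\ii kx_j}+\tilde y_k,
\]
where the $x_j$ are sinks and $\tilde y$ decays exponentially.
Some $c_j$ is nonzero, because a Toeplitz operator with a nonzero real symbol is injective on $\ell^2$ (Coburn's lemma~\cite{BS}).

Next, $By=h$ has a bounded solution for every exponentially decaying $h$.
To see this, apply Eq.~\eqref{eq:solve} one factor at a time.
Each time, choose $p$ by Hermite interpolation to cancel the zeros of that factor in the open disc, whose number is at most its degree.
The result is $h$ plus a Laurent polynomial, divided by $f$.
It is meromorphic in a disc of radius greater than one, holomorphic in the unit disc, and has at most simple poles on the circle.
Its coefficients are therefore bounded.

\emph{Step 2: an approximate solution.}
Use the index $k=l+n$, so that $D=-\ii n\Lambda$ with $\Lambda=\operatorname{diag}(1-k/n)$.
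Let $\varphi$ be smooth, zero on $(-\infty,0]$, and positive on $(0,\infty)$.
Put
\[
\psi_j(t,s)=\varphi\big(t-\log(1-s)/f'(x_j)\big),\qquad\text{so that}\qquad\partial_t\psi_j=(1-s)f'(x_j)\,\partial_s\psi_j .
\]
Since $f'(x_j)<0$, there is $s_0\in(0,1)$ such that $\psi_j=0$ for $t\le t_1$ and $s_0\le s<1$.
We extend $\psi_j$ by zero to $s\ge1$.
Let $\theta$ be a smooth function equal to $1$ near $0$ and to $0$ on $[s_0,\infty)$.
For a bounded sequence $y^1$ chosen below, define
\[
o_k(t)=\sum_jc_j\e^{-\ii kx_j}\psi_j(t,k/n),\qquad
y_k(t)=o_k(t)+\theta(k/n)\Big(\varphi(t)\tilde y_k+\frac1n\varphi'(t)y_k^1\Big).
\]
The sequence $o$ is defined for all $k\in\mathbb{Z}$, and $y$ for $k\ge0$.
We estimate $\mathcal{R}=\partial_ty+\ii n\Lambda By$ entrywise, uniformly for $k\ge0$ and $0\le t\le t_1$.

Write $B(o|_{k\ge0})=(\hat f*o)|_{k\ge0}+Fo$, where the matrix $F$ has finitely many nonzero entries.
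Taylor's formula and $f(x_j)=0$ give
\[
(\hat f*o)_k=\frac\ii n\sum_jc_j\e^{-\ii kx_j}f'(x_j)\,\partial_s\psi_j(t,k/n)+O(n^{-2}).
\]
Hence $\partial_to+\ii n\Lambda(\hat f*o)=O(1/n)$.
Taylor's formula at $s=0$ gives $Fo=\varphi Fo^0+n^{-1}\varphi'Fo^1+O(n^{-2})$, where
\[
o_k^0=\sum_jc_j\e^{-\ii kx_j},\qquad o_k^1=\sum_jc_j\e^{-\ii kx_j}\,k/f'(x_j).
\]
Since $\hat f*o^0=0$, we have $Fo^0+B\tilde y=By^0=0$, so the terms of order $n$ in $\mathcal R$ cancel.
The cutoff changes $\tilde y$ by an exponentially small amount, and $[B,\theta(k/n)]=O(1/n)$ on bounded sequences.
Thus
\[
\mathcal{R}=\varphi'(t)\big(h+\ii\Lambda\,\theta(k/n)By^1\big)+O(1/n),\qquad h=\tilde y+\ii Fo^1 .
\]
The sequence $h$ decays exponentially and does not depend on $n$ or $t$.
By Step 1, we can choose $y^1$ with $By^1=\ii h$.
Then $\mathcal{R}=O(1/n)$ entrywise.

The vectors $y$ and $\mathcal{R}$ are supported in $k\le s_0n+O(1)$.
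There, $B_n$ agrees with $B$, and the entries of $D$ have modulus between $cn$ and $n$.
We have $\|\mathcal{R}\|\le Cn^{-1/2}$ and $y(0)=0$.
Since the $x_j$ are distinct, $n^{-1}\|y(t_1)\|^2\to\sum_j|c_j|^2\int_0^1\psi_j(t_1,s)^2\,\mathrm{d}s>0$.
The vector $u=D^{-1}y$ satisfies $u'-\bL_nu=D^{-1}\mathcal{R}$.
For large $n$, Duhamel's formula gives
\[
cn^{-1/2}\le\|u(t_1)\|\le Cn^{-3/2}\max_{0\le t\le t_1}\|\e^{t\bL_n}\|.
\]
The remaining values of $n$ are covered by decreasing $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
For positive weights $m_l$, the Cauchy--Schwarz inequality and $\mathrm{E}|\sum_s\sigma_sq_l(x_s)|^2=S$ give
\[
\sqrt S\,\hat R_S(\mathcal{G}_{n,J,R})\le\Big(\sum_{|l|\le n}m_l^{-1}\Big)^{1/2}\sup_G\Big(\sum_lm_l|\hat G(l)|^2\Big)^{1/2}.
\]
If $R=1$, then $\alpha\le1$ in Eq.~\eqref{eq:energy}, and $D\e^{\bL_n}=(\e^{-\bL_n})^*D$.
Hence $\|G\|\le\e^J$ and $\|G'\|\le\e^J$.
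The weights $m_l=1+l^2$ give the bound $(2\pi\coth\pi)^{1/2}\e^J\le3\e^J$.
For the other upper bounds, take $m_l=1$ and use Theorem~\ref{thm:linear}(a) or $\|\bL_n\|\le3^Rn$.

For the lower bound, use the factors~\eqref{eq:ex} with $\epsilon=1/3$ in every layer, padded with factors equal to one.
Then $\gamma=\sqrt{23}/54>0.088$.
Moreover, $|w(s)|\le27|\lambda|/s+1\le24/s$, so $\kappa\le(1+\log24)/3<1.4$.
Let $G$ be the resulting model.
We pair with the left eigenvector $\ell$ and use Eq.~\eqref{eq:seed}.
For all large $n\equiv1\pmod3$ and all $J\ge17$, this gives
\[
\|G\|=\|\e^{J\bL_n}e_{-1}\|\ge\e^{nJ\im\lambda_n}\frac{|\ell_{-1}|}{\|\ell\|}\ge\e^{(0.088J-1.4)n}\ge\e^{n(J-16)/12}.
\]
Translating all factors by $\vartheta$ keeps the model in the class and turns it into $\e^{-\ii\vartheta}G(\cdot+\vartheta)$.
By averaging over $\vartheta$, some translate satisfies $\sum_s|G(x_s+\vartheta)|^2\ge S\|G\|^2$.
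For $Z=\sum_s\sigma_sG(x_s+\vartheta)$, we have $\mathrm{E}|Z|^4\le3(\mathrm{E}|Z|^2)^2$.
H\"older's inequality then gives $\mathrm{E}|Z|\ge(\mathrm{E}|Z|^2/3)^{1/2}\ge\sqrt{S/3}\,\|G\|$, which is the required bound.
\end{proof}

\end{document}
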